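\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{{\mathbb R}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dive}{div}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{CondR}{Condition (R)}
\newtheorem*{CondRu}{Condition (R$_u$)}
\numberwithin{equation}{section}

\begin{document}
\title{A two-graph condition for the non-occurrence of gap for autonomous functionals of the Jacobian}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Fix $p>N\ge2$, a bounded connected Lipschitz open set $\Omega\subset\R^N$ and a Borel function $L:\R^N\times\R\to[0,+\infty]$. We study the functional
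\[F(u)=\int_\Omega L(u,\det\nabla u)\,dx,\qquad u\in W^{1,p}(\Omega;\R^N),\]
with Lipschitz data prescribed on a union $\Gamma$ of connected components of $\partial\Omega$. Suppose that $L$ is locally bounded along the graphs of two continuous functions, one positive and one negative. If $\Gamma\ne\partial\Omega$, we prove that every admissible map of finite energy is a limit, in norm and in energy, of admissible Lipschitz maps. For $\Gamma=\partial\Omega$ this can fail, but it holds when $L$ is bounded on bounded sets. No convexity, continuity or growth condition is imposed on $L$. This carries the one-dimensional criterion of Cerf and Mariconda to every dimension.
\end{abstract}

\section{Introduction}
Consider the problem of minimizing
\[F(u)=\int_\Omega L\big(u(x),\det\nabla u(x)\big)\,dx\]
among the Sobolev maps $u:\Omega\subset\R^N\to\R^N$ with given values on a part of the boundary. The Lagrangian $L$ is only assumed to be Borel, with values in $[0,+\infty]$. We ask whether Lipschitz maps suffice to approach the infimum. When they do not, one speaks of the Lavrentiev phenomenon.

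For $N=1$ this is the general scalar autonomous problem, and very little is needed to exclude the phenomenon. With one prescribed end point, Alberti and Serra Cassano \cite{ASC} only require $L$ to be bounded for bounded positions and small velocities. Cerf and Mariconda \cite{CM} discovered that a bound along two graphs is enough. With two prescribed end points these conditions do not suffice, by an example of Alberti, but boundedness on bounded sets does \cite{Mar}.

In several variables the general results concern either scalar or convex problems. Bousquet \cite{Bou} excluded the gap for scalar autonomous Lagrangians that are continuous, and convex in the gradient. Extensions, all scalar, are given in \cite{Ber,BH,BBCLM}. Convex vectorial integrands are treated in \cite{KRS}. Energies involving the determinant belong to neither class, and they are a classical source of gaps \cite{Ball,FHM,AKM,BHMR}.

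In this paper we show that the one-dimensional theory nevertheless has a counterpart for every $N\ge2$, in $W^{1,p}$ with $p>N$. The determinant takes the place of the velocity, and volume-preserving changes of variables take the place of time translations. The hypothesis is that of \cite{CM}, with continuous instead of locally Lipschitz functions.

\begin{CondR}
There are continuous functions $\rho^-<0<\rho^+$ on $\R^N$ such that $z\mapsto L(z,\rho^-(z))$ and $z\mapsto L(z,\rho^+(z))$ are bounded on bounded sets.
\end{CondR}

We prescribe Lipschitz data on some of the connected components of $\partial\Omega$. We first show by an example that (R) does not exclude the phenomenon when all the components are prescribed. We then prove that it does when one component is free, and that boundedness of $L$ on bounded sets suffices in all cases. The approximation holds in the norm of $W^{1,p}$. The conclusions therefore extend to
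\[\int_\Omega W(x,u,\nabla u)+L(u,\det\nabla u)\,dx\]
for any non-negative Carath\'eodory integrand $W$ with at most $p$-growth, however fast $L$ grows and however it depends on $u$. They fail for $p<N$, and we do not treat $p=N$. Condition (R) involves both signs of the determinant, so energies that forbid a change of orientation are not covered.

As in \cite{ASC,CM}, we replace $u$ by a Lipschitz map that agrees with it off a small set, and we slow this map down on that set by a change of variables. Two difficulties appear when $N\ge2$. First, a rough density need not be the Jacobian of a bi-Lipschitz map \cite{BK,McM}, while a Borel Lagrangian tolerates no error on the determinant. We use convex potentials, and changes of variables that are allowed to degenerate. Second, slowing down adds volume on which the gradient may remain large. Proposition~\ref{prop:slow}, the main step, controls this cost by making the slowdown nearly isotropic wherever it is not degenerate.

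\section{The Jacobian functional and the Lavrentiev gap}
\subsection{The functional}
Throughout, $2\le N<p<+\infty$ and $\Omega\subset\R^N$ is a bounded connected Lipschitz open set. The set $\Gamma$ is a possibly empty union of connected components of $\partial\Omega$, and $\varphi:\R^N\to\R^N$ is Lipschitz. A map $u\in W^{1,p}(\Omega;\R^N)$, taken continuous on $\overline\Omega$, is \emph{admissible} if $u=\varphi$ on $\Gamma$. We write $Ju=\det\nabla u$. Given a Borel function $L:\R^N\times\R\to[0,+\infty]$, our problem is
\begin{equation}\tag{P}
\min F(u)=\int_\Omega L(u,Ju)\,dx,\qquad u\text{ admissible}.
\end{equation}
For a matrix $\xi$, the Euclidean norm is $|\xi|$ and the operator norm is $\|\xi\|$. Cubes are parallel to the axes. The side of a cube $Q$ is $\ell(Q)$, and $sQ$ is the concentric cube of side $s\ell(Q)$. A \emph{homothety} is a map $x\mapsto sx+b$ with $s>0$. We denote by $\mathcal M$ the uncentered maximal operator over open cubes.

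\subsection{The gap and the phenomenon}
\begin{definition}[No gap]
Let $u$ be admissible with $F(u)<+\infty$. There is \emph{no Lavrentiev gap} at $u$ if some admissible Lipschitz maps $u_h$ satisfy $u_h\to u$ in $W^{1,p}$ and $F(u_h)\to F(u)$.
\end{definition}

\begin{definition}[No phenomenon]
A functional has \emph{no Lavrentiev phenomenon} if it has the same infimum over the admissible maps and over the admissible Lipschitz maps.
\end{definition}

\section{Occurrence of the gap when the whole boundary is prescribed}
Let $L(z,d)=0$ if $|d|\le1$, and $L(z,d)=+\infty$ otherwise. Condition (R) holds with $\rho^\pm=\pm1$. On the cylinder $\Omega=\{(x',x_N):|x'|<1,\ 0<x_N<1\}$, set
\[k=1+\frac1p,\qquad w=x_N+|x'|^k,\qquad
u_*=\Big(\big(kw^{1-1/k}\big)^{\frac1{N-1}}x',\ w^{1/k}\Big).\]

\begin{proposition}\label{prop:gap}
The map $u_*$ belongs to $W^{1,p}$, its trace is Lipschitz, and $F(u_*)=0$. Every Lipschitz map $v$ equal to $u_*$ on $\partial\Omega$ has $F(v)=+\infty$.
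\end{proposition}

\begin{proof}
The coordinates $(x',w)$ preserve volume, and in these coordinates one reads $Ju_*=1$. Since $|x'|\le w^{1/k}$, we have $|\nabla u_*|^p\le Cw^{-p/(p+1)}$, which is integrable. The map $u_*$ is locally Lipschitz on $\overline\Omega\setminus\{0\}$. On the base it equals $(c|x'|^{(k-1)/(N-1)}x',|x'|)$. So its trace is Lipschitz.

Suppose $F(v)<+\infty$. Then $Jv\le1$ and $\int_\Omega Jv=\int_\Omega Ju_*=|\Omega|$, hence $Jv=1$ a.e. The maps $v$ and $u_*$ have the same degree at almost every point, so that
\[|\{|v|<s\}|=|\{|u_*|<s\}|\le|\{w<s^k\}|\le Cs^{N-1+k}.\]
But $v$ is Lipschitz and $v(0)=0$, so the left-hand side is at least $cs^N$ for small $s$. This contradicts $k>1$.
\end{proof}

\begin{remark}
For $p<N$, cavitation \cite{Ball} produces the phenomenon even for $L(z,d)=(d-1)^2$. On the unit ball, the map $(|x|^N+2^N-1)^{1/N}x/|x|$ has zero energy and trace $2x$. By Jensen's inequality, Lipschitz maps with this trace have energy at least $(2^N-1)^2|\Omega|$.
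\end{remark}

\section{Non-occurrence of the gap and of the phenomenon}
\subsection{Non-occurrence of the gap}
For a given admissible map $u$, a local form of (R) is enough.

\begin{CondRu}
On a compact neighborhood of $u(\overline\Omega)$ there are continuous functions $\rho^-<0<\rho^+$ such that $L(z,\rho^-(z))$ and $L(z,\rho^+(z))$ are bounded.
\end{CondRu}

\begin{theorem}[\textbf{Non-occurrence of the gap}]\label{thm:gap}
Let $u$ be admissible, with $F(u)<+\infty$, and assume (R$_u$). If $\Gamma=\partial\Omega$, assume also that
\begin{equation}\label{eq:room}
\big|\{x\in\Omega:\ \rho^-(u)<Ju<\rho^+(u)\}\big|>0.
\end{equation}
Then there is no Lavrentiev gap at $u$.
\end{theorem}

Proposition~\ref{prop:gap} shows that \eqref{eq:room} cannot be omitted. We extend $\rho^\pm$ continuously to $\R^N$, keeping their signs, with $0<\rho_{min}\le|\rho^\pm|\le\rho_{max}$. The theorem follows from a statement in which $L$ does not appear.

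\begin{theorem}\label{thm:lusin}
Let $\rho^-<0<\rho^+$ be continuous on $\R^N$, with $0<\rho_{min}\le|\rho^\pm|\le\rho_{max}$. Let $u$ be admissible, and assume \eqref{eq:room} if $\Gamma=\partial\Omega$. For every $\varepsilon>0$ there are an admissible Lipschitz map $w$ and a measurable set $S\subset\Omega$ such that:
\begin{enumerate}
\item $\|w-u\|_{W^{1,p}}<\varepsilon$ and $|\Omega\setminus S|<\varepsilon$;
\item $\int_SG(w,Jw)\,dx\le\int_\Omega G(u,Ju)\,dx$ for every Borel function $G\ge0$;
\item $Jw\in\{\rho^-(w),\rho^+(w)\}$ a.e. in $\Omega\setminus S$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Let $w_h,S_h$ be given by Theorem~\ref{thm:lusin} with $\varepsilon=1/h$. Let $\pi$ be the image under $(u,Ju)$ of the Lebesgue measure on $\Omega$, and $\pi_h$ the image under $(w_h,Jw_h)$ of the Lebesgue measure on $S_h$. Then $\pi_h\le\pi$, and the mass of $\pi-\pi_h$ tends to $0$. Since $L\in L^1(\pi)$, we get $\int_{S_h}L(w_h,Jw_h)\to F(u)$. Moreover $w_h\to u$ uniformly. Hence, by (R$_u$), the integral over $\Omega\setminus S_h$ is at most $C/h$ for large $h$.
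\end{proof}

\subsection{Exact changes of variables}
We call \emph{reparametrization} a Lipschitz map $\Phi:\R^N\to\R^N$ such that $\Phi-\id$ is bounded and $J\Phi\ge0$ a.e. Such a map has degree one. Thus almost every point has exactly one preimage, and
\begin{equation}\label{eq:cv}
\int g(\Phi)\,J\Phi\,dx=\int g\,dy\qquad\text{for every Borel }g\ge0.
\end{equation}
If $v$ is Lipschitz, then $\nabla(v\circ\Phi)=\nabla v(\Phi)\nabla\Phi$ a.e. in $\{J\Phi>0\}$, and $J(v\circ\Phi)=0$ a.e. in $\{J\Phi=0\}$. The image of a ball $O$ contains the concentric ball whose radius is smaller by $\|\Phi-\id\|_\infty$. Therefore
\begin{equation}\label{eq:defect}
\int_O(1-J\Phi)\,dx\le C_O\|\Phi-\id\|_\infty.
\end{equation}

The first lemma expands a small set. In the plane, maps doing this were built by Fischer and Kneuss \cite{FK} from the covering theorem of \cite{ACP}. We use instead optimal transport, followed by the convex envelope argument familiar from the Alexandrov--Bakelman--Pucci estimate.

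\begin{lemma}\label{lem:psi}
Let $E\subset\R^N$ be bounded and measurable, and let $M\ge1$. There is a convex function $\psi\in C^{1,1}(\R^N)$ such that
\[0\le D^2\psi\le MI,\qquad|\nabla\psi|\le C_N(M|E|)^{1/N},\qquad
\det(I+D^2\psi)\ge M\ \text{ a.e. in }E.\]
If $E$ is open and non-empty, and the last inequality is only required on a given compact subset of $E$, one can instead take $\psi$ smooth with $0<D^2\psi\le(M+1)I$.
\end{lemma}

\begin{proof}
We may assume $|E|>0$. Let $B$ be the closed ball of volume $M|E|$ centered at $0$. By Brenier's theorem \cite{Bre}, there is a convex function $\psi_0$ on $\R^N$, with subgradients in $B$, whose gradient transports $M\mathbf 1_E\,dy$ onto $\mathbf 1_B\,dy$. By \cite{McC}, its pointwise Hessian satisfies $\det D^2\psi_0=M$ a.e. in $E$.

Let $q=M|y|^2/2$, let $k$ be the convex envelope of $q-\psi_0$, and set $\psi=q-k\ge\psi_0$. As $q-\psi_0$ is superlinear, each $y$ is a convex combination $\sum t_iy_i$ with $k(y)=\sum t_i(q-\psi_0)(y_i)$. For $\xi_i\in\partial\psi_0(y_i)$ and every $h$,
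\[k(y+h)\le\sum t_i(q-\psi_0)(y_i+h)\le k(y)+q(y+h)-q(y)-\sum t_i\xi_i\cdot h.\]
Thus $\psi$ has a subgradient in $B$ at every point. Since both $\psi$ and $q-\psi$ are convex, $\psi$ is $C^{1,1}$ and $0\le D^2\psi\le MI$.

Let $y$ be a point where $\psi$ and $\psi_0$ are twice differentiable. If $\psi(y)=\psi_0(y)$, then $D^2\psi(y)\ge D^2\psi_0(y)$. Otherwise $k$ is affine on a segment through $y$, and $M$ is an eigenvalue of $D^2\psi(y)$. Either way $\det(I+D^2\psi)\ge M$ a.e. in $E$.

For the last assertion, mollify $\psi$, use the concavity of $\det^{1/N}$ on positive matrices, and add a small multiple of $\sqrt{1+|y|^2}$.
\end{proof}

The next lemma is the analogue of the change of time of \cite{ASC,CM}. At each point, volume is either preserved exactly or strongly contracted.

\begin{lemma}\label{lem:exact}
Let $B$ be bounded and measurable, $O$ a ball, $M\ge1$ and $\eta>0$. There are a $1$-Lipschitz reparametrization $\Phi$ and a closed set $S$ such that $\|\Phi-\id\|_\infty\le C_N(M|B|)^{1/N}+\eta$ and
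\[\Phi(S)\cap B=\emptyset,\qquad J\Phi=1\ \text{ a.e. in }S,\qquad J\Phi\le1/M\ \text{ a.e. in }O\setminus S.\]
\end{lemma}

\begin{proof}
For a convex Lipschitz function $H$, the map $\Phi_H=(\id+\partial H)^{-1}$ is a $1$-Lipschitz reparametrization, and $|\Phi_H-\id|\le\Lip H$. The image $\mu_H$ of the Lebesgue measure under $\Phi_H$ is the Monge--Amp\`ere measure of $|y|^2/2+H$. It increases when a convex function is added to $H$, and it is weakly continuous under locally uniform convergence of $H$; see \cite[Chapter 2]{Fig}.

Fix a large open ball $U\supset B$ and small numbers $\eta_j>0$. Choose a compact set $K_0\subset U\setminus B$ with $|U\setminus K_0|\le|B|+\eta_0$. For $j\ge1$ we define compact sets $E_j,K_j$ and a convex function $H_j$ as follows. In the open set
\[D_j=U\setminus(K_{j-1}\cup E_1\cup\dots\cup E_{j-1}),\]
choose $E_j$ with $|D_j\setminus E_j|\le\eta_j$. Let $\psi_j$ be the smooth function of Lemma~\ref{lem:psi} for $E_j\subset D_j$. Consider the sets $\{\psi_j<l\}$, where $l$ is a tangent affine function raised slightly. They have arbitrarily small diameter and bounded eccentricity in $U$. By Vitali's theorem, finitely many of them, with disjoint closures in $U\setminus E_j$, cover $U\setminus E_j$ up to measure $\eta_j$. Let $H_j$ be the maximum of $\psi_j$ and the corresponding functions $l$. It is affine on each selected set and equals $\psi_j$ near $E_j$. Finally choose $K_j\subset K_{j-1}$, contained in the union of the selected sets, with $|K_{j-1}\setminus K_j|\le2\eta_j$.

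We have $|D_{j+1}|\le3\eta_j$ and $\Lip H_j\le C_N(M|D_j|)^{1/N}$. For suitable $\eta_j$, the function $H=\sum_j(H_j-H_j(0))$ therefore satisfies $\Lip H\le C_N(M|B|)^{1/N}+\eta$. Set
\[\Phi=\Phi_H,\qquad K=\bigcap_jK_j,\qquad S=\Phi^{-1}(K).\]
If $U$ was chosen large enough, $\Phi(O)\subset U$.

Each partial sum of the series is affine near each point of $K$, so its measure gives mass $|K|$ to $K$. These measures increase and converge weakly to $\mu_H$, hence they converge on every Borel set. Thus $|S|=\mu_H(K)=|K|=\int_SJ\Phi$. As $J\Phi\le1$, this forces $J\Phi=1$ a.e. in $S$.

The sets $E_j$ cover almost all of $U\setminus K$, and $\mu_H\ge\mu_{H_j}\ge M\,dy$ on $E_j$. Let $P\subset O\setminus S$ be a compact set of points that are the only preimage of their image. Then $M\int_PJ\Phi=M|\Phi(P)|\le\mu_H(\Phi(P))=|P|$. Such sets exhaust $\{J\Phi>0\}\cap(O\setminus S)$ up to a null set, which proves the last inequality.
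\end{proof}

We shall also need to speed a map up by a prescribed measurable factor. The statement is in the spirit of Alberti's Lusin theorem \cite{Alb}. Put
\[m(s)=1+\frac p{p-N}\,(s^{p-N}-1),\qquad s\ge1.\]

\begin{lemma}\label{lem:speed}
Let $v$ be Lipschitz with compact support. Let $s:\R^N\to[1,s_0]$ be Borel and equal to $1$ outside a bounded open set $O$. For every $\eta>0$ there is a $2s_0$-Lipschitz reparametrization $\Theta$, equal to the identity outside $O$, such that $\|\Theta-\id\|_\infty\le\eta$ and
\[\big|\{J\Theta\notin\{0,s(\Theta)^N\}\}\big|\le\eta,\qquad
\int|\nabla(v\circ\Theta)|^p\le\int m(s)|\nabla v|^p+\eta.\]
\end{lemma}

\begin{proof}
Our map will satisfy $J\Theta\ge1$ wherever $J\Theta>0$. By \eqref{eq:cv} and Lusin's theorem, we may thus assume that $s$ is uniformly continuous.

Let $\delta>0$ be small and $g=|\nabla v|^p$. Cover $O$, up to measure $\delta$, by finitely many disjoint closed balls $B_i\subset O$, centered at Lebesgue points of $g$. Their radii $r_i<\delta$ can be chosen so that $s$ oscillates by less than $\delta$ on $B_i$, the map $v$ is differentiable a.e. on $\partial B_i$, and
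\[r_i\int_{\partial B_i}g\le N\int_{B_i}g+\delta|B_i|.\]
Let $s_i=\min_{B_i}s$, and let $B_i'$ be the concentric open ball of radius $r_i/s_i$. Let $\Theta_1$ dilate $B_i'$ by the factor $s_i$, project $B_i\setminus B_i'$ radially onto $\partial B_i$, and fix the points outside the balls. In polar coordinates,
\begin{align*}
\int_{B_i}|\nabla(v\circ\Theta_1)|^p
&\le s_i^{p-N}\int_{B_i}g+\frac{s_i^{p-N}-1}{p-N}\,r_i\int_{\partial B_i}g\\
&\le\int_{B_i}m(s)g+C\delta|B_i|.
\end{align*}

It remains to correct the Jacobian. Let $b=s_i/s(\Theta_1)$ on $B_i'$, and $b=1$ elsewhere. Then $0\le1-b\le\delta$. Approximate $1-b$ from below by dyadic step functions, and exhaust each cube by disjoint balls. This gives $1-b=\sum_kc_k\mathbf 1_{B(y_k,\varrho_k)}$ a.e., with $c_k>0$ and balls contained in $\bigcup B_i'$. Set
\[H(y)=\frac12|y|^2+\frac12\sum_kc_k\big(\varrho_k^2-|y-y_k|^2\big)_+.\]
The distributional Hessian of $H$ is $bI$ plus a non-negative singular measure. Hence $\Theta_2=(\partial H)^{-1}$ is a $(1-\delta)^{-1}$-Lipschitz reparametrization, and $\nabla\Theta_2=I/b(\Theta_2)$ a.e. in $\{J\Theta_2>0\}$. It is the identity outside $\bigcup B_i'$ and moves points by at most $\delta$. Moreover $|\{J\Theta_2=0\}|=\int(1-b^N)\le N\delta|O|$.

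Let $\Theta=\Theta_1\circ\Theta_2$. Almost everywhere, $J\Theta$ is $0$ or $s(\Theta)^N$, except on $O\setminus\bigcup B_i$. Also
\[\int|\nabla(v\circ\Theta)|^p\le(1-\delta)^{-p}\int|\nabla(v\circ\Theta_1)|^p+C\delta,\]
with $C$ independent of $\delta$. We conclude by taking $\delta$ small.
\end{proof}

\subsection{Slowing down at a small cost in $W^{1,p}$}
The map $\id+\nabla\psi$ of Lemma~\ref{lem:psi} may stretch in a single direction. The following lemma uses the volume it creates to enlarge small cubes in all directions. The device of relocating cubes, and sending what remains to their boundaries, goes back to Kaufman \cite{Kau}; see also \cite{LWY}.

\begin{lemma}\label{lem:cubes}
There is $c_0=c_0(N)>0$ with the following property. Let $M\ge1$, and let $\Psi:\R^N\to\R^N$ be $(M+2)$-Lipschitz, with $\nabla\Psi\,e\cdot e\ge|e|^2/2$ a.e. for all $e$. Let $Q$ be a cube on which $J\Psi\ge M$, divided into $n^N$ equal cubes $R$. Suppose that the numbers $\tau_R$ satisfy
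\begin{equation}\label{eq:tau}
1\le\tau_R\le c_0n,\qquad\sum_R\tau_R^N|R|\le c_0M|Q|.
\end{equation}
Then there is a bi-Lipschitz homeomorphism $\Psi':Q\to\Psi(Q)$, equal to $\Psi$ on $\partial Q$, that maps each $\kappa R$ by a homothety onto a cube of side $\tau_R\ell(R)$. The number $\kappa\in\,]0,1/2[$ and the bi-Lipschitz constant depend only on $N,M,n$.
\end{lemma}

\begin{proof}
We may assume $Q=[0,1]^N$ and $\Psi(0)=0$. The map $\Psi$ is a homeomorphism of $\R^N$ with $2$-Lipschitz inverse. Let $V$ be the interior of $\Psi(Q)$.

In each $R$, with center $y_R$, replace $\Psi$ by
\[\Psi_1=(1-\chi)\Psi+\chi\,\big(\Psi(y_R)+y-y_R\big).\]
Here $\chi$ is a cutoff supported in the interior of $R$, equal to $1$ on $2\kappa R$, with $|\nabla\chi|\le\big(4(M+3)|y-y_R|\big)^{-1}$. A logarithmic cutoff does this for small $\kappa$. Then $\nabla\Psi_1e\cdot e\ge|e|^2/4$, so $\Psi_1$ is bi-Lipschitz and $\Psi_1(Q)=\Psi(Q)$. The sets $P_R=\Psi_1(\kappa R)$ are cubes whose doubles have disjoint interiors contained in $V$.

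The image under $\Psi$ of the concentric cube of volume $1/2$ has volume at least $M/2$, and lies at distance at least $c(N)$ from $\partial V$. So, for small $c_0$, the cubes of a grid of mesh $2c_0$ that lie in $V$ have total volume at least $M/2$. Round each $2\tau_R/n$ up to a number $2c_02^{-j}$, $j\ge0$. Cubes with these sides have total volume at most $4^Nc_0M\le M/2$. They can therefore be packed in the grid cubes, in decreasing order of size. We obtain cubes $P_R'$ of side $\tau_R/n$ whose doubles have disjoint interiors contained in $V$.

There is a diffeomorphism $\Theta$, compactly supported in $V$, mapping each $P_R$ onto $P_R'$ by a homothety. Indeed, $V$ is connected and $N\ge2$, so one can shrink the cubes, translate them one at a time along paths that avoid the others, and enlarge them again.

The possible data $(\Psi|_Q,(P_R),(P_R'))$ form a compact set. A diffeomorphism that works for one datum works for all nearby data, after composition on both sides with diffeomorphisms $C^1$-close to the identity. The bi-Lipschitz constant of $\Theta$ can thus be bounded in terms of $N,M,n$. We take $\Psi'=\Theta\circ\Psi_1$.
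\end{proof}

\begin{proposition}\label{prop:slow}
Let $A$ be a bounded open set, $\Lambda\ge1$, and $f$ a Lipschitz map on $\R^N$. There are a $C$-Lipschitz reparametrization $\Phi$ and a set $Z$ such that, with $C=C(N,p)$:
\begin{enumerate}
\item $|Z|\le C\Lambda^p|A|$ and $\|\Phi-\id\|_\infty\le C|Z|^{1/N}$;
\item a.e. in $\{J\Phi>0\}$, one has $\|\nabla\Phi\|^N\le\min(1,CJ\Phi)$ and $J\Phi\ge(C\Lambda)^{-N}$;
\item $J\Phi\le\Lambda^{-N}$ a.e. in $\Phi^{-1}(A)$;
\item $\displaystyle\int_{\{J\Phi=0\}}|\nabla(f\circ\Phi)|^p\le C\int_Z|\nabla f|^p$.
\end{enumerate}
\end{proposition}

\begin{proof}
We may assume $A\ne\emptyset$. We shall fix $K\ge2$, then $M$, then a power $n$ of $2$, all depending only on $N,p$.

\smallskip\noindent\emph{The local dilation factor.}
Set
\[\omega=2K\Lambda\,(\mathcal M\mathbf 1_A)^{1/p},\qquad Z_j=\{\omega>2^j\}\quad(j\ge0),\qquad Z=Z_0.\]
We have $\omega\le2K\Lambda$, with equality on $A$. The sets $Z_j$ are bounded and open, and $|Z|\le C(K\Lambda)^p|A|$. For a cube $R$, let $\omega_R=\inf_R\omega$. Then
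\begin{equation}\label{eq:weak}
|\{y\in R:\ \omega(y)>s\,\omega_R\}|\le C_Ns^{-p}|R|\qquad(s\ge1).
\end{equation}
Indeed, on a cube that meets $R$ and is larger than $R$, the mean of $\mathbf 1_A$ is at most $3^N\inf_R\mathcal M\mathbf 1_A$. The smaller cubes lie in $3R$, and the weak $(1,1)$ inequality applies to them. Since $p>N$, \eqref{eq:weak} implies that, when a cube $Q$ is divided into $n^N$ equal cubes $R$,
\begin{equation}\label{eq:pieces}
\sum_R\omega_R^N|R|\le\int_Q\omega^N\le C\omega_Q^N|Q|,\qquad\omega_R\le Cn^{N/p}\omega_Q.
\end{equation}

Fix a translate of the dyadic grid. Let $\mathcal W_j$ be the family of maximal dyadic cubes $Q$ with $3Q\subset Z_j$. They cover $Z_j$. As $7Q\not\subset Z_j$, \eqref{eq:weak} applied to $7Q$ gives $2^j\le\omega_Q\le C2^j$. The $n^N$ equal subcubes of a cube of $\mathcal W_j$ will be called \emph{pieces of level $j$}. The constants in \eqref{eq:weak}, in \eqref{eq:pieces} and in the last estimate do not depend on $K$ or $n$.

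\smallskip\noindent\emph{The map attached to a piece.}
For each piece $R$ we construct a Lipschitz map $\Phi_R:2R\to R$, equal on $\partial(2R)$ to the homothety from $2R$ onto $R$. Let $j$ be the least integer with $2^j\ge K\omega_R$, and let $E=R\cap Z_j$. By \eqref{eq:weak}, $|E|\le CK^{-p}|R|$. For large $K$ this is less than $|R|$, so the cubes $Q\in\mathcal W_j$ that overlap $R$ are contained in $R$. Their pieces $R'$ are the \emph{children} of $R$. Put $\tau_{R'}=2\omega_{R'}/\omega_R$. By \eqref{eq:pieces}, in each such $Q$,
\[\sum_{R'\subset Q}\tau_{R'}^N|R'|\le CK^N|Q|,\qquad1\le\tau_{R'}\le CKn^{N/p}.\]
We take $M=C_1K^N$, with $C_1=C_1(N,p)$ large enough for the second condition in \eqref{eq:tau}. The function $\psi$ given by Lemma~\ref{lem:psi} for $E$ and $M$ satisfies
\[|\nabla\psi|\le CK^{1-p/N}\ell(R).\]
Let $\chi$ be a cutoff equal to $1$ on $R$ and supported in $2R$, with $|\nabla\chi|\le C/\ell(R)$. Since $p>N$, we can fix $K$ so that $|\nabla\psi||\nabla\chi|\le1/2$. For the same reason, we can then fix $n$ so that $CKn^{N/p}\le c_0n$.

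Now $\Psi=\id+\chi\nabla\psi$ satisfies the hypotheses of Lemma~\ref{lem:cubes} in each $Q$. Modifying it in all these cubes gives a homeomorphism $\Psi'$ of $2R$. It fixes the boundary and is bi-Lipschitz with a constant $C(N,p)$. We set $\Phi_R=\Pi\circ(\Psi')^{-1}$, where the continuous map $\Pi$ is:
\begin{itemize}
\item the radial projection onto $\partial R$, on $2R\setminus R$;
\item the identity, on the part of $R$ outside the children;
\item the radial projection onto $\partial R'$, on $R'\setminus\kappa R'$, for each child $R'$;
\item the homothety from $\kappa R'$ onto $2R'$ followed by $\Phi_{R'}$, on $\kappa R'$.
\end{itemize}
Since $\omega_{R'}\ge K\omega_R$ and $\omega$ is bounded, the recursion has bounded depth.

\smallskip\noindent\emph{The map $\Phi$.}
We perform the same step on $\R^N$, with $E=Z$, $\Psi=\id+\nabla\psi$, the cubes of $\mathcal W_0$, and $\tau_R=4\omega_R$ for their pieces. Condition \eqref{eq:tau} holds if $C_1$ and $n$ were chosen large enough. Here $\Pi$ is the identity outside $Z$. The result is a reparametrization $\Phi$ satisfying 1. Outside $\Psi(Z)$ it equals $\Psi^{-1}$, so it avoids $A$ and satisfies 2.

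By the choice of the numbers $\tau$, each piece $R$ reached by the recursion corresponds to one cube $R^*$ of side $4\omega_R\ell(R)$. On $R^*$, the map $\Phi$ is a homothety of ratio $1/(2\omega_R)$ followed by $\Phi_R$. Remove from $R^*$ the cubes corresponding to its children. On what remains $\|\nabla\Phi\|\le C/\omega_R$, and there are two cases up to null sets.

In the first case $\Phi$ takes its values in $R\setminus Z_j$, where $\omega<2K\omega_R$, and
\[\|\nabla\Phi\|\le1/\omega_R,\qquad J\Phi\ge(C\omega_R)^{-N}.\]
As $1\le\omega_R\le2K\Lambda$, this gives 2. If the value lies in $A$, then $\omega_R>\Lambda$, which gives 3.

In the second case $\Phi$ takes its values in the boundary of $P$, where $P$ is $R$ or one of its children. The image of the Lebesgue measure on this part is at most $C\omega_R^N\ell(P)$ times the surface measure of $\partial P$. Now $\omega_R$ is comparable to $2^i$, where $i$ is the level of $P$. For almost every translate of the grid, $f$ is differentiable a.e. on all its hyperplanes, and the chain rule gives
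\begin{equation}\label{eq:skeleton}
\int_{\{J\Phi=0\}}|\nabla(f\circ\Phi)|^p
\le C\sum_{i\ge0}2^{i(N-p)}\sum_{P\text{ of level }i}\ell(P)\int_{\partial P}|\nabla f|^p.
\end{equation}

\smallskip\noindent\emph{The choice of the grid.}
Average over the translations of the grid by vectors in a large dyadic cube. If $\Sigma_\ell$ is the union of the hyperplanes of the grid of mesh $\ell$, the average of $\ell\int_{\Sigma_\ell}g$ is $N\int g$, for every Borel $g\ge0$. The sets $Z_i$ do not depend on the grid. On a piece of level $i$ and side $\ell$, the distance to $\R^N\setminus Z_i$ in the sup norm lies between $n\ell$ and $4n\ell$. For a given point this allows at most three values of $\ell$. The inner sum in \eqref{eq:skeleton} therefore has average at most $C\int_{Z_i}|\nabla f|^p$. Since $\sum_i2^{i(N-p)}$ converges, 4 holds for some translate.
\end{proof}

\subsection{The two graphs and the boundary}
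Given $\theta\in\,]0,1[$, we say that $v$ is \emph{$\theta$-slow} at a point if $\theta\rho^-(v)\le Jv\le\theta\rho^+(v)$ there. A slow map can be moved onto the two graphs. After a smoothing step, this is an instance of the Baire category method \cite{DM,Kir}.

\begin{lemma}\label{lem:graphs}
Let $v:\R^N\to\R^N$ be Lipschitz and $\theta$-slow a.e. in a bounded open set $O$. For every $\eta>0$ there is a Lipschitz map $w$, equal to $v$ outside $O$, such that $|w-v|\le\eta$ and
\[Jw\in\{\rho^-(w),\rho^+(w)\}\ \text{ a.e. in }O,\qquad
\int_O|\nabla w|^p\le C\int_O(1+|\nabla v|^p),\]
where $C=C(N,p,\rho_{max})$.
\end{lemma}

\begin{proof}
\emph{Smoothing.} Fix $\theta<\theta'<1$ and a small $\delta>0$. Let $Q_i$ be the Whitney cubes of $O$. Let $\chi_i\in C_c^\infty(O;[0,1])$ equal $1$ on $Q_i$, with locally finite supports of bounded overlap. Mollification with a partition of unity gives a map $v_1$, smooth in $O$ and equal to $v$ outside, with $\Lip v_1\le\Lip v+1$. It can be taken as close to $v$ as we wish, uniformly and in each $W^{1,p}(Q_i)$. Thus each compact set
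\[E_i=\big\{x\in Q_i:\ Jv_1\notin\,]\theta'\rho^-(v_1),\theta'\rho^+(v_1)[\,\big\}\]
has measure as small as we wish.

Fix $M\ge1$ with $(\Lip v+1)^N\le M\theta'\rho_{min}$. Let $\psi_i$ be the smooth function of Lemma~\ref{lem:psi} for $E_i$ and a small neighborhood of it. Set $\Psi=\id+\sum\chi_i\nabla\psi_i$. We can arrange that
\[|\Psi-\id|\le\delta\dist(\cdot,\partial O),\qquad
\Big\|\nabla\Psi-I-\sum\chi_iD^2\psi_i\Big\|\le\delta.\]
Then $\Psi$ is bi-Lipschitz on $\R^N$, is the identity outside $O$, and is a diffeomorphism of $O$. We have $\|\nabla\Psi^{-1}\|\le(1-\delta)^{-1}$ and $J\Psi\ge(1-\delta)^N$, and $J\Psi\ge(1-\delta)^NM$ on each $E_i$. Since $\int_OJ\Psi=|O|$, also $\|J\Psi-1\|_{L^1}\le2N\delta|O|$. For small $\delta$, the map $v_2=v_1\circ\Psi^{-1}$ thus satisfies $|v_2-v|\le\eta/2$ and
\[\rho^-(v_2)<Jv_2<\rho^+(v_2)\ \text{ in }O,\qquad\int_O|\nabla v_2|^p\le\int_O(1+|\nabla v|^p).\]

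\emph{Category argument.} Let $\alpha=|\nabla v_2|+\rho_{max}^{1/N}+1$. Let $X_0$ be the set of maps $w\in v_2+C_c^\infty(O;\R^N)$ such that, in $O$,
\[|w-v_2|<\eta/2,\qquad\|\nabla w\|<\alpha,\qquad\rho^-(w)<Jw<\rho^+(w).\]
Let $X$ be its uniform closure. The map $\nabla:X\to L^1(O)$ is a pointwise limit of continuous maps, by mollification. It therefore has a point of continuity $w$. Take $w_h\in X_0$ converging to $w$. Then $\nabla w_h\to\nabla w$ in $L^1$, so $\|\nabla w\|\le\alpha$ and $\rho^-(w)\le Jw\le\rho^+(w)$ a.e.

Suppose that the last two inequalities are both strict on a set of positive measure. Then, for some $d>0$ and all large $h$, we have $\rho^-(w_h)+d<Jw_h<\rho^+(w_h)-d$ on an open set of measure at least $d$. At a point $x_0$ of this set, the least singular value of $\xi=\nabla w_h(x_0)$ is at most $\rho_{max}^{1/N}$. Let $e,e'$ be corresponding unit right and left singular vectors. The matrices $\xi+\tau e'\otimes e$ satisfy the strict constraints at $x_0$ for
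\[|\tau|\le\tau_0=\min\big(1/2,\ d/\sup\alpha^{N-1}\big).\]
On a small ball around $x_0$ we may therefore add $\tau_0k^{-1}\chi(x)\sin(kx\cdot e)e'$ to $w_h$, with $\chi$ a cutoff and $k$ large, without leaving $X_0$. Do so on finitely many disjoint balls of total measure at least $d/2$. We obtain $w_h'\in X_0$ converging uniformly to $w$, with $\|\nabla w_h'-\nabla w_h\|_{L^1}\ge c\tau_0d$. This contradicts the continuity of $\nabla$ at $w$.
\end{proof}

Slowing down consumes volume. It will be taken from the free part of the boundary, or else from a set where $u$ is slow. Let $\nu$ be the outer normal to $\Omega$. There is a smooth field $X$ with $X\cdot\nu\ge c>0$ a.e. on $\partial\Omega$ \cite[Lemma 1.5.1.9]{Gri}. Its flow provides a Lipschitz retraction $r$ of a neighborhood of $\Gamma$ onto $\Gamma$.

\begin{lemma}\label{lem:field}
Let $D\subset\Omega$ be compact, with $|D|>0$ if $\Gamma=\partial\Omega$. There are $c>0$ and a compactly supported Lipschitz field $Y$, smooth near $\partial\Omega$, such that, almost everywhere,
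\[Y\cdot\nu\le-c\ \text{ on }\Gamma,\qquad Y\cdot\nu\ge c\ \text{ on }\partial\Omega\setminus\Gamma,\qquad\dive Y\ge c\ \text{ in }\Omega\setminus D.\]
\end{lemma}

\begin{proof}
Cover $\partial\Omega$ by charts in which $\Omega=\{x\cdot e_i<\gamma_i(x)\}$, with $\gamma_i$ Lipschitz and constant along the unit vector $e_i$. Let $(\chi_i)$ be a subordinate partition of unity near $\partial\Omega$. The field $\sum\chi_i(x\cdot e_i-\gamma_i)e_i$ vanishes on $\partial\Omega$ and has divergence at least $1/2$ nearby. Add a small multiple of $-X$ near $\Gamma$ and of $X$ near $\partial\Omega\setminus\Gamma$, and mollify. We get a smooth field $Y_0$ with the required signs on $\partial\Omega$ and positive divergence near $\partial\Omega$.

As $\Omega$ is connected, every function of $C_c^\infty(\Omega)$ with zero mean is the divergence of a field of $C_c^\infty(\Omega)$. If $\Gamma\ne\partial\Omega$, multiply $Y_0$ by a large constant near $\partial\Omega\setminus\Gamma$, so that its total flux is positive. A correction inside $\Omega$ then makes its divergence positive on $\overline\Omega$, and we are done.

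If $\Gamma=\partial\Omega$, let $B$ be a small open ball centered at a density point of $D$. A correction inside $\Omega$ makes $\dive Y_0>0$ on $\overline\Omega\setminus B$. By scaling, there is a smooth field $V$ supported in $4B$ with
\[\dive V\ge0\ \text{ off }B,\qquad\dive V\ge1\ \text{ on }3B\setminus2B,\qquad\dive V\ge-C_N\ \text{ on }B.\]
Apply Lemma~\ref{lem:psi} to $B\setminus D$, with $M=M(N)$ so large that $\Delta\psi\ge C_N+1$ a.e. on this set. Let $\chi$ be a standard cutoff between $2B$ and $3B$. If $B$ is small enough, then $|\nabla\chi||\nabla\psi|\le C(|B\setminus D|/|B|)^{1/N}\le1$. The divergence of $Y_1=V+\chi\nabla\psi$ is then non-negative off $B$, and at least $1$ on $B\setminus D$. Take $Y=Y_0+kY_1$ with $k$ large.
\end{proof}

\subsection{Construction of the approximating maps}
\begin{proof}[Proof of Theorem~\ref{thm:lusin}]
Fix $\delta>0$. If $\Gamma=\partial\Omega$, \eqref{eq:room} provides $\theta_0<1$ and a compact set $D\subset\Omega$, with $0<|D|<\delta$, on which $u$ is $\theta_0$-slow. We then fix $\theta\in\,]\theta_0,1[$. Otherwise we take $D=\emptyset$ and $\theta=1/2$. From now on, slow means $\theta$-slow.

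We call \emph{weight} for a map $v$ a bounded Borel function $a\ge0$ such that
\begin{equation}\label{eq:weight}
\int_{\{a>0\}}G\Big(v,\frac{Jv}a\Big)\,a\,dx\le\int_\Omega G(u,Ju)\,dx\qquad\text{for every Borel }G\ge0.
\end{equation}
Let $v$ be Lipschitz and $\Phi$ a reparametrization. By \eqref{eq:cv}, $a(\Phi)J\Phi$ is a weight for $v\circ\Phi$, with the same integral as $a$. Moreover $v\circ\Phi$ is slow at almost every $x$ such that $J\Phi(x)=0$, or such that $J\Phi(x)\le1$ and $v$ is slow at $\Phi(x)$. We look for a map whose weight is the indicator of a closed set, and which is slow on the rest of $\Omega$.

We shall choose $t$ small, then $\lambda$ large, then $\eta$ small. The constants $c,C$ do not depend on these three parameters.

\smallskip\noindent\emph{Step 1: making room.}
Extend $u$ to a compactly supported map $\bar u\in W^{1,p}(\R^N;\R^N)$, equal to $\varphi\circ r$ at the points outside $\Omega$ close to $\Gamma$. There $J\bar u=0$. Let $Y$ be given by Lemma~\ref{lem:field}, and set
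\[T=(\id+tY)^{-1},\qquad u_t=\bar u\circ T.\]
Then $u_t\to\bar u$ in $W^{1,p}$ as $t\to0$. For small $t$ we have $|JT-1|\le Ct$, and $JT\le1$ a.e. on $T^{-1}(\Omega\setminus D)$. The function $JT\,\mathbf 1_{T^{-1}(\Omega\setminus D)}$ is a weight for $u_t$.

Put $\Sigma_k=\{\dist(\cdot,\Gamma)<kct\}$ and $\Omega'=\{\dist(\cdot,\Omega)<ct\}$. By the transversality of $Y$, we can fix $c$ so that, for small $t$, the map $T$ sends $\Sigma_5$ outside $\overline\Omega$, and sends the points of $\Omega'$ near $\partial\Omega\setminus\Gamma$ into $\Omega$. Hence $u_t=\varphi\circ r\circ T$ on $\Sigma_5$, and $u_t$ is slow a.e. on the part of $\Omega'$ where its weight vanishes.

\smallskip\noindent\emph{Step 2: Lipschitz truncation.}
Let $A=\{\mathcal M|\nabla u_t|>\lambda\}$. By the classical truncation lemma \cite{AF}, there is a $C\lambda$-Lipschitz map $f$ equal to $u_t$ outside $A$. As $\lambda\to+\infty$, we have $\lambda^p|A|\to0$ and $f\to u_t$ in $W^{1,p}$. In particular the functions $|\nabla f|^p$ are equi-integrable. For large $\lambda$, the set $A$ lies in a fixed ball and does not meet $\Sigma_4$. The function
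\[a_0=JT\,\mathbf 1_{T^{-1}(\Omega\setminus D)\setminus A}\]
is a weight for $f$. Its non-zero values lie in $[1-Ct,1]$, and $\int a_0\ge|\Omega\setminus D|-|A|$.

Each of the three reparametrizations below moves points by less than $ct/3$, once $\lambda$ is large and $\eta$ is small. All the maps and weights are then supported well inside a fixed open ball $O\supset\overline\Omega$.

\smallskip\noindent\emph{Step 3: slowing down on $A$.}
Apply Proposition~\ref{prop:slow} with $\Lambda=C\lambda$, the constant being such that $|Jf|\Lambda^{-N}\le\theta\rho_{min}$. We get $\Phi_1$ and $Z$, with $|Z|\to0$ as $\lambda\to+\infty$. Set
\[v_1=f\circ\Phi_1,\qquad a_1=a_0(\Phi_1)J\Phi_1.\]
The weight $a_1$ is at most $1$, vanishes on $\Sigma_3$, and is bounded away from $0$ where it is positive. The map $v_1$ is slow a.e. in $\Phi_1^{-1}(\Omega')\cap\{a_1=0\}$.

Let $s=a_1^{-1/N}$ on $\{a_1>0\}$, and $s=1$ elsewhere. We claim that
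\begin{equation}\label{eq:energy}
\limsup_{\lambda\to+\infty}\int m(s)|\nabla v_1|^p\le(1+Ct)\int|\nabla u_t|^p.
\end{equation}
The set $\{J\Phi_1=0\}$ contributes at most $C\int_Z|\nabla f|^p$, which tends to $0$. On $\{J\Phi_1>0\}$ we have $s^N\le(1+Ct)/J\Phi_1$, and the integrand is at most
\[\beta\,|\nabla f|^p(\Phi_1)\,J\Phi_1,\qquad\text{where }\ \beta=\frac{m(s)\|\nabla\Phi_1\|^p}{J\Phi_1}.\]
By item 2 of Proposition~\ref{prop:slow}, $\beta\le C$ everywhere, and $\beta\le1+Ct$ where $J\Phi_1\ge1-t$. By \eqref{eq:defect}, the measure of $O\cap\{J\Phi_1<1-t\}$ tends to $0$, and so does that of its image. Now \eqref{eq:cv} and the equi-integrability of $|\nabla f|^p$ give \eqref{eq:energy}.

\smallskip\noindent\emph{Step 4: restoring the Jacobian of $u$.}
Apply Lemma~\ref{lem:speed} to $v_1$ and $s$ in the open set $O\setminus\overline{\Sigma_2}$. Set
\[v_2=v_1\circ\Theta,\qquad a_2=a_1(\Theta)J\Theta.\]
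Outside a set $B_0\subset O$ of measure at most $\eta$, the weight $a_2$ takes only the values $0$ and $1$. Still outside $B_0$, the map $v_2$ is slow a.e. where $a_2=0$ and $\Phi_1\circ\Theta\in\Omega'$. Both $\Lip v_2$ and $\sup a_2$ are bounded independently of $\eta$.

\smallskip\noindent\emph{Step 5: removing the exceptional set.}
Choose a compact set $K\subset\{a_2=1\}\setminus B_0$ such that $B=B_0\cup(\{a_2=1\}\setminus K)$ has measure at most $2\eta$. Fix $M\ge2$, independent of $\eta$, with $(\Lip v_2)^N\le M\theta\rho_{min}$. Lemma~\ref{lem:exact} gives $\Phi_2$ and a closed set $S_0$. Set
\[v_3=v_2\circ\Phi_2,\qquad S_1=S_0\cap\Phi_2^{-1}(K).\]
The set $S_1$ is closed and does not meet $\Sigma_1$. The weight $a_2(\Phi_2)J\Phi_2$ equals $1$ a.e. on $S_1$, so $\mathbf 1_{S_1}$ is a weight for $v_3$. Moreover $v_3$ is slow a.e. in $\Omega\setminus S_1$. Indeed, outside $S_0$ we have $|Jv_3|\le\theta\rho_{min}$, while on $S_0\setminus S_1$ the map $\Phi_2$ has Jacobian $1$ and takes its values in $\{a_2=0\}\setminus B_0$.

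By \eqref{eq:defect}, $|O\setminus S_0|\to0$ as $\eta\to0$. Consequently, up to errors that vanish with $\eta$,
\[\int|\nabla v_3|^p\le\int m(s)|\nabla v_1|^p,\qquad|S_1|\ge|K|\ge\int a_2=\int a_0.\]
Also, $S_1$ lies within distance $Ct$ of $\Omega$.

Now let $t\to0$, with $\lambda=\lambda(t)$ large enough and $\eta=\eta(t)$ small enough. Then $\limsup|\Omega\setminus S_1|\le|D|$, and $v_3\to\bar u$ uniformly. By \eqref{eq:energy},
\[\limsup\int|\nabla v_3|^p\le\int|\nabla\bar u|^p.\]
Since $L^p$ is uniformly convex, $v_3\to\bar u$ in $W^{1,p}$.

\smallskip\noindent\emph{Step 6: the boundary values.}
On $\Sigma_1$ we have $v_3=\varphi\circ r\circ\Xi$, where $\Xi=T\circ\Phi_1\circ\Phi_2$ is $C$-Lipschitz and $|\Xi-\id|\le Ct$. Set $v_4=v_3$ outside $\Sigma_1$, and
\[v_4(x)=\varphi\circ r\Big(x+\frac{\dist(x,\Gamma)}{ct}\big(\Xi(x)-x\big)\Big)\qquad(x\in\Sigma_1).\]
This map is Lipschitz and admissible. On $\Sigma_1$ its gradient is bounded by $C$, and its Jacobian vanishes because $\varphi(\Gamma)$ is a null set. So $v_4$ is still slow a.e. in $\Omega\setminus S_1$ and still has the weight $\mathbf 1_{S_1}$. For small $t$,
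\[\|v_4-u\|_{W^{1,p}(\Omega)}<\delta,\qquad|\Omega\setminus S_1|<\delta.\]

\smallskip\noindent\emph{Step 7: conclusion.}
Apply Lemma~\ref{lem:graphs} to $v_4$ in the open set $\Omega\setminus S_1$, with tolerance $\delta$. The resulting map $w$ is admissible and Lipschitz. It satisfies items 2 and 3 of the theorem with $S=S_1\cap\Omega$. Finally,
\[\int_\Omega|\nabla w-\nabla v_4|^p\le C(N,p,\rho_{max})\Big(\delta^p+\int_{\Omega\setminus S}(1+|\nabla u|^p)\Big),\]
and the right-hand side tends to $0$ with $\delta$. This proves item 1.
\end{proof}

\subsection{Non-occurrence of the phenomenon}
Since the approximation holds in norm, a term of $p$-growth may be added to $F$.

\begin{corollary}[\textbf{Non-occurrence of the phenomenon}]
Let $p>N\ge2$ and let $L:\R^N\times\R\to[0,+\infty]$ be Borel. Assume that either
\begin{itemize}
\item $L$ satisfies Condition (R) and $\Gamma\ne\partial\Omega$, or
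\item $L$ is bounded on bounded sets.
\end{itemize}
Then there is no Lavrentiev gap at any admissible map of finite energy. Moreover, for every Carath\'eodory function $W$ with $0\le W(x,z,\xi)\le C(1+|z|^p+|\xi|^p)$, the functional
\[\int_\Omega W(x,u,\nabla u)+L(u,\det\nabla u)\,dx\]
has no Lavrentiev phenomenon.
\end{corollary}

\begin{proof}
Let $u$ be admissible with $F(u)<+\infty$. In the first case Theorem~\ref{thm:gap} applies directly. In the second, take $\rho^\pm=\pm k$, with $k$ so large that $\{|Ju|<k\}$ has positive measure. Then (R$_u$) and \eqref{eq:room} hold. The integral of $W$ is continuous on $W^{1,p}$, so every finite value of the functional is a limit of its values at admissible Lipschitz maps.
\end{proof}

\end{document}
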